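# Topological qubit cost of holographic quantum circuit sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holographic quantum circuit sampling (HQCS) generates a time series by repeatedly measuring a register and reusing it without reset. For finite-memory targets with uniform marginals, the required register is expected to be independent of the sequence length $T$. Here we show that this depends on the topology of the target's allowed transitions. A mixing Markov chain with uniform marginals carries $\beta$ currents, where $\beta$ is the first Betti number of a complex built from its transition graph. A fixed register generates the chain if and only if all of these currents are rational. For almost every chain on a given graph, the optimal number of qubits at any constant total variation error is $\frac{\beta}{2\beta+2}\log_2T+O(\log\log T)$, even with arbitrary time-dependent blocks. A nonstationary walk that HQCS generates with one qubit on two sites requires $\frac12\log_2T$ qubits, to leading order, on three or more sites. In contrast, a fixed register exactly generates every stationary Markov process of finite order that has uniform marginals and no forbidden words.

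## I. Introduction

A sequential generator must keep enough information about the past to produce the future. When the target process has finite memory, one therefore expects a device of fixed size to generate arbitrarily long trajectories. This is true for classical generators and for quantum generators supplied with fresh qubits [3,4].

Zhang, Lee, Finke and Zhuang recently proposed HQCS for learning time series [1]. They transform the data to have uniform single-time marginals, and generate them by alternating trainable unitaries with mid-circuit measurements. The measured qubits are reused in whatever state the measurement leaves them. They show that one qubit generates a family of nonstationary binary Markov processes, and they expect a constant number of qubits to suffice for finite-memory targets in general.

Known limitations of circuits without reset come from their inability to remove entropy [5–7]. That argument does not apply to a Markov chain with uniform marginals. Its transition matrix is a mixture of permutations, so it runs forever on a maximally mixed register.

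In this work, we ask how many qubits HQCS needs for such a chain. We find that a fixed register can fail for a topological reason. A unitary transports an integer number of Hilbert-space dimensions around each hole in the transition graph, so the currents that a small register can sustain are fractions with small denominators.

Our main result turns this observation into the optimal qubit count, including its leading constant. The lower bound covers all initial states, readout maps and time-dependent blocks, and every constant error below one. We also prove that quantization of currents is the only obstruction. As a by-product, we characterize the generalized unistochastic matrices, which were previously known to be dense in the Birkhoff polytope [10].

## II. Generative task

An HQCS has $N_A$ memory qubits and $N_B$ data qubits, with total dimension $d=2^{N_A+N_B}$. At step $t$, an arbitrary unitary $U_t$ acts on both registers. The data register is then measured with projectors $\Pi_z=I_A\otimes|z\rangle\langle z|$, and the post-measurement state is retained. A fixed readout map $f$, not necessarily one-to-one, converts the outcome into a symbol $x_t=f(z_t)$ in an alphabet $\mathcal X$ of size $n$. As in the theorems of Ref. [1], the blocks do not depend on earlier outcomes.

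Let $P_T$ and $Q_T$ be the target and generated laws of $T$ symbols. For $0<\varepsilon<1$, the qubit cost is
$$
N_\varepsilon(T)=\min\{N_A+N_B:\ \mathrm{TV}(P_T,Q_T)\le\varepsilon\},
$$
where TV is the total variation distance. Unless stated otherwise, the target is a stationary, irreducible and aperiodic Markov chain with uniform marginals and transition matrix $p(a,b)$.

If the data register could be reset, $2\lceil\log_2n\rceil$ qubits would generate any such chain exactly, using $|a\rangle_A|0\rangle_B\mapsto\sum_b\sqrt{p(a,b)}\,|b\rangle_A|a\rangle_B$ [4]. Any growth of $N_\varepsilon(T)$ is thus the price of reuse without reset.

## III. Currents and fixed-size generation

Let $\Gamma=\{(a,b):p(a,b)>0\}$ be the set of allowed transitions. A *rectangle* consists of symbols $a\ne a'$ and $b\ne b'$ such that $\{a,a'\}\times\{b,b'\}\subset\Gamma$. A function $\omega:\Gamma\to\mathbb R$ is *closed* if, on every rectangle,
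$$
\omega(a,b)+\omega(a',b')=\omega(a,b')+\omega(a',b).
$$
Functions of the form $u(a)+v(b)$ are closed, and we call them *trivial*. Let $\beta$ be the dimension of the closed functions modulo the trivial ones. It is the first Betti number of the bipartite graph $\Gamma$ with all rectangles filled in.

Choose integer-valued closed functions $\omega_1,\dots,\omega_\beta$ that form a basis of this quotient. The *currents* of the chain are
$$
\theta_i=\mathbb E\,\omega_i(X_1,X_2),\qquad i=1,\dots,\beta .
$$
Because the marginals are uniform, the rational span of $1,\theta_1,\dots,\theta_\beta$ does not depend on the basis.

**Theorem 1** (Fixed-size generation). *If all currents are rational, a single fixed-size HQCS generates the chain exactly for every $T$. Otherwise, for any fixed register size, the smallest achievable total variation error tends to one exponentially fast in $T$.*

As an example, take a walk on a ring of $n$ sites that steps by $-1,0,+1$ with positive probabilities $q_-,q_0,q_+$. For $n=3,4$ we have $\beta=0$, and a fixed register always suffices. For $n\ge5$ we have $\beta=1$, and a fixed register suffices exactly when the drift $q_+-q_-$ is rational. The analogous walk on an $m$-dimensional torus, where each coordinate changes by at most one, has $\beta=m$. These examples are verified in Appendix D.

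## IV. Qubit cost of irrational currents

**Theorem 2** (Optimal qubit count). *Fix $\Gamma$ and $0<\varepsilon<1$. For Lebesgue-almost every doubly stochastic matrix with support $\Gamma$,*
$$
N_\varepsilon(T)=\frac{\beta}{2\beta+2}\log_2T+O(\log\log T).
$$
*For every such matrix with algebraic entries,*
$$
N_\varepsilon(T)=\Big(\frac{r}{2r+2}+o(1)\Big)\log_2T,
$$
*where $r+1$ is the dimension of the rational span of $1,\theta_1,\dots,\theta_\beta$.*

Formal upper and lower bounds for every individual chain are proved in Appendices B and C. Theorems 1 and 2 are deduced from them in Appendix D.

For instance, a walk on eight sites with drift $1/\sqrt2$ costs $(\frac14+o(1))\log_2T$ qubits. On average, each added qubit extends the attainable length sixteenfold.

The intuition is as follows. Measurements cannot lower the entropy of the outcome-averaged state, and that entropy is at most $\ln d$. During most steps the state is therefore little more than rotated. It is a mixture of maximally mixed states on subspaces of dimension $k\le d$, and each such subspace carries currents in $\mathbb Z/k$. These fractions approximate $\beta$ generic numbers to accuracy $d^{-1-1/\beta}$, while a trajectory resolves its currents to accuracy $T^{-1/2}$. Equating the two gives the exponent.

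The upper bound repeats one block after the first step and uses no coherent memory. For these stationary targets, neither temporal parameterization nor coherent memory improves the leading constant.

## V. Nonstationary and higher-order processes

Ref. [1] bases its resource separation on the process
$$
X_t=X_{t-1}+B_t \pmod n, \tag{1}
$$
with $n=2$. Here $X_1$ is uniform and the $B_t$ are independent Bernoulli variables with means $q_t\in(1/4,3/4)$. One qubit generates this process exactly. Adding one site changes the answer.

**Theorem 3** (Nonstationary walks). *Fix $n\ge3$ and $0<\varepsilon<1$. For almost every schedule $(q_t)$, drawn independently and uniformly from $(1/4,3/4)$, the process (1) has*
$$
N_\varepsilon(T)=\tfrac12\log_2T+O(\log\log T).
$$

The proof is in Appendix E. It also shows that $1/2$ is the largest possible coefficient for time-dependent chains with uniform marginals whose nonzero transition probabilities are bounded below.

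The obstruction relies on forbidden transitions. Without them, the expectation of Ref. [1] holds at every finite Markov order, as we prove in Appendix F.

**Theorem 4** (No forbidden words). *Every stationary Markov process of finite order with uniform single-time marginals and strictly positive transition probabilities is generated exactly, for all $T$, by a fixed-size HQCS.*

## VI. Discussion

Making the marginals uniform suffices for fixed-size generation when a stationary finite-order process has no forbidden words. It does not suffice for data that move continuously around a hole, such as phases or angles. In that case the qubit count generically grows logarithmically, at a rate set by a Betti number.

Occasional resets do not remove this growth. The lower bound allows any initial state, so it applies to each stretch between scheduled resets. For a generic chain with $\beta\ge1$, a sampler with $N$ qubits must reset at least once every $2^{(2+2/\beta+o(1))N}$ steps.

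Our bounds concern total variation, and do not assert that the kernel loss of Ref. [1] detects the obstruction. The optimal constructions use many-to-one readouts. For one-to-one readouts the lower bounds still hold and $\log_2T+O(1)$ qubits suffice (Appendix E), but the optimal cost is open. It is also open whether the $O(\log\log T)$ terms can be reduced, and how the classification extends to higher-order processes with forbidden words.

## Appendix A: On related works

The quantum finite-state generators of Wiesner and Crutchfield [2] alternate a fixed unitary with a projective measurement. Monras, Beige and Wiesner [3] noted that these miss some finite-state processes, and recovered all of them by allowing general instruments. The spectral memory bounds of Ref. [12] hold for general instruments, so they cannot grow with $T$ for a Markov chain. Refs. [5,6] study the need for fresh qubits in reservoir computing, and Ref. [7] proves unbounded memory costs for sequential state preparation. Diophantine approximation appears in a different sampling problem, the classical trade-off between space and entropy consumption [13].

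The matrices obtainable from one unitary with rank-one projectors are the unistochastic matrices [11]. Nechita, Ouyang and Szczepanek [10] studied the version with blocks of size $s$. They proved that the union over $s$ is dense in the Birkhoff polytope, and characterized membership on the edges of the polytope. Corollary 12 determines this union on every face.

The integer behind our obstruction is Kitaev's flow of a unitary [8], also known as the index of a quantum walk [9]. We need a version that tolerates leakage, and obtain it from a determinant winding number in the spirit of Exel and Loring [15]. Filling in the four-cycles of a graph is a known construction in combinatorial topology [14]. The first inequality in Lemma 10 is due to Connes [16], and the bisection in Lemma 11 follows Young's integration argument [17].

## Appendix B: Upper bound on the qubit count

Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer, and define
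$$
\delta_d=\min_{1\le k\le d}\ \max_i\frac{\|k\theta_i\|_{\mathbb Z}}{k},
$$
with $\delta_d=0$ if $\beta=0$. Note that $\delta_d\le1/(2d)$. Positive constants $c,C$ may depend on the target and may change between lines. They never depend on $T$, $d$ or the circuit. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

**Theorem 5** (Formal upper bound). *For every $d\ge1$ there is an HQCS of dimension at most $Cd$, with $N_A=0$ and $U_2=U_3=\cdots$, such that $D_{\rm KL}(P_T\|Q_T)\le CT\delta_d^2$ for all $T$.*

We first realize every chain with rational currents exactly, and then move the target to a nearby such chain. The lemma allows nonuniform marginals, which Appendix F needs.

**Lemma 6** (Exact realization). *Let $\pi$ be a positive probability distribution on $\Gamma$ whose two marginals both equal $\mu>0$, and let $n_\square$ be the number of rectangles. Suppose that a positive integer $K$ satisfies $K\min_\Gamma\pi\ge2n_\square$, and that $K\langle\omega,\pi\rangle\in\mathbb Z$ for every integer closed $\omega$.*

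*Then the basis of $\mathbb C^K$ splits into classes of sizes $K\mu(a)$, with projectors $E_a$, and there is a unitary $U$ such that*
$$
\|E_bU|z\rangle\|^2=\pi(a,b)/\mu(a)\quad\text{for every }z\text{ in class }a. \tag{B1}
$$
*Consequently, $\lceil\log_2K\rceil$ qubits generate the stationary chain with pair law $\pi$ exactly.*

**Proof.** Row indicators are closed, so each $K\mu(a)$ is an integer. To each rectangle assign the vector $e_\square=e_{ab'}+e_{a'b}-e_{ab}-e_{a'b'}$.

The integer closed functions form the lattice $\mathbb Z^\Gamma\cap\{e_\square\}^\perp$. This lattice spans $\{e_\square\}^\perp$ and is a direct summand of $\mathbb Z^\Gamma$. The integer-valued homomorphism $\omega\mapsto K\langle\omega,\pi\rangle$ therefore equals $\langle\omega,v\rangle$ for some $v\in\mathbb Z^\Gamma$. It follows that $K\pi-v$ is a real combination of the $e_\square$. Absorbing the integer parts of its coefficients gives
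$$
K\pi=G+\sum_\square\gamma_\square e_\square,\qquad G\in\mathbb Z^\Gamma,\quad 0\le\gamma_\square<1 .
$$
Every entry of $G$ on $\Gamma$ is at least $n_\square$, and its row and column sums are $K\mu$.

Choose a permutation of the basis that sends exactly $G(a,b)$ states from class $a$ to class $b$. For each rectangle, reserve one move $y\to y'$ of type $(a,b)$ and one move $z\to z'$ of type $(a',b')$. All reserved moves can be distinct because $G\ge n_\square$. Replace each reserved pair by the rotation
$$
|y\rangle\mapsto\sqrt{1-\gamma_\square}\,|y'\rangle+\sqrt{\gamma_\square}\,|z'\rangle,\qquad
|z\rangle\mapsto\sqrt{1-\gamma_\square}\,|z'\rangle-\sqrt{\gamma_\square}\,|y'\rangle .
$$
The resulting unitary $W$ satisfies $\|E_bWE_a\|_2^2=K\pi(a,b)$. Since $a\ne a'$, distinct basis states in one class have images with disjoint supports.

Let $U$ apply the discrete Fourier transform within each class, followed by $W$. Disjointness of the supports removes all interference terms, so $\|E_bU|z\rangle\|^2=\|E_bWE_a\|_2^2/(K\mu(a))$. This is (B1).

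To obtain the sampler, extend $U$ by the identity on unused levels, measure all qubits, and read out the class. The first block prepares class $a$ with probability $\mu(a)$. ∎

**Proof of Theorem 5.** Increasing $d$ to a constant if necessary, we may assume that $\delta_d$ is small. Choose $k\le d$ and integers $j_i$ with $|\theta_i-j_i/k|\le\delta_d$.

Consider the matrices $v$ supported on $\Gamma$ with zero row and column sums. On this space the map $v\mapsto(\langle\omega_i,v\rangle)_i$ is onto $\mathbb R^\beta$, because the $\omega_i$ are independent modulo trivial functions. Hence there is a pair law $\pi'$ on $\Gamma$ with uniform marginals, currents $j_i/k$, and $|\pi'-p/n|\le C\delta_d$. In particular $\pi'\ge p/(2n)$.

Every integer closed function is a rational combination of the $\omega_i$ and the row and column indicators. The lattice is finitely generated, so one denominator $D$ works for all of them. Lemma 6 thus applies to $\pi'$ with $K$ a sufficiently large constant multiple of $Dnk$. The chain rule and $D_{\rm KL}\le\chi^2$ bound the divergence by $C\delta_d^2$ per step. ∎

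## Appendix C: Lower bound on the qubit count

In this appendix the target may be any process whose transitions lie in $\Gamma$ and which satisfies the following concentration property. Put $\theta_{i,t}=\mathbb E\,\omega_i(X_{t-1},X_t)$. For some constant $\sigma$, all $i$, all $s<t$, and all deterministic $c_u\in[-1,1]$, we require
$$
\Pr\Big[\Big|\sum_{u=s+1}^tc_u\big(\omega_i(X_{u-1},X_u)-\theta_{i,u}\big)\Big|>y\Big]\le2e^{-y^2/(\sigma(t-s))}. \tag{C1}
$$
For an irreducible aperiodic chain, geometric mixing bounds the increments of the Doob martingale of this sum by a constant. Azuma's inequality then gives (C1).

**Theorem 7** (Formal lower bound). *Consider any HQCS of dimension $d\le T$, with $T\ge2$ and an arbitrary initial density matrix. There are functions $k_t:(0,1)\to\{0,\dots,d\}$, for $1\le t\le T$, such that*
$$
\int_0^1k_t\,dy\ge1-\mathrm{TV}(P_T,Q_T)-4\beta/T^2, \tag{C2}
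$$
$$
\sum_{t=2}^T\int_0^1|k_t-k_{t-1}|\,dy\le C\sqrt{T\ln T}, \tag{C3}
$$
$$
\sum_{t=2}^T\sum_i\int_0^1\|k_{t-1}\theta_{i,t}\|_{\mathbb Z}\,dy\le C\sqrt T\ln^3T. \tag{C4}
$$

The integers $k_t(y)$ will be ranks of spectral projectors of the sampler's state, after atypical histories have been discarded. Lemma 8 shows that a nearly conserved subspace carries a nearly integer current. Lemmas 9 and 10 show that the spectral subspaces are nearly conserved. Lemma 11 shows that their currents match the target individually, so that errors in different subspaces cannot cancel.

Throughout, let
$$
E_a=\sum_{f(z)=a}\Pi_z,\qquad \mathcal J_{t,a}(R)=\sum_{f(z)=a}\Pi_zU_tRU_t^\dagger\Pi_z .
$$
Let $\mathcal T_{s,t}$ be the composition of the channels $\sum_a\mathcal J_{u,a}$ for $u=s+1,\dots,t$. Dephasing is an average of conjugations by $\sum_z\pm\Pi_z$ with independent signs. Hence $\mathcal T_{s,t}(R)=\mathbb E_V[VRV^\dagger]$ for a random unitary $V$ taking finitely many values.

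### 1. Quantization of the current

**Lemma 8** (Robust quantization). *Let $\omega$ be integer and closed, let $U$ be unitary, and let $S,S'$ be projectors commuting with all $E_a$. Put*
$$
k=\operatorname{Tr}S,\quad G(a,b)=\|E_bUE_aS\|_2^2,\quad F=\sum_{(a,b)\notin\Gamma}G(a,b),\quad L=\|USU^\dagger-S'\|_2^2 .
$$
*Then $|\operatorname{Tr}S-\operatorname{Tr}S'|\le L$, and*
$$
\Big\|\sum_{(a,b)\in\Gamma}\omega(a,b)G(a,b)\Big\|_{\mathbb Z}\le C\big(L+\sqrt{kF}\big).
$$

**Proof.** The numbers $\operatorname{Tr}S-\operatorname{Tr}(USU^\dagger S')$ and $\operatorname{Tr}S'-\operatorname{Tr}(USU^\dagger S')$ are nonnegative and sum to $L$. This proves the first claim.

For the second claim we may assume that $k\ge1$ and $\eta:=L+\sqrt{kF}\le1/(4n^2)$, since otherwise it is immediate. The two projectors then have equal rank. Define maps from $\operatorname{ran}S$ to $\operatorname{ran}S'$ by
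$$
Y=S'US,\qquad Y_\phi=\sum_{(a,b)\in\Gamma}e^{i\phi\,\omega(a,b)}E_bYE_a .
$$
The positive operator $S-Y^\dagger Y$ has trace at most $L$. Also $\|Y-Y_0\|_2\le\sqrt F$ and $\|Y_0\|_2\le\|Y\|_2\le\sqrt k$. Therefore $\|S-Y_0^\dagger Y_0\|_1\le2\eta$.

Since $\omega$ is closed, $\omega(a',b)-\omega(a,b)$ takes the same value for every common successor $b$ of $a$ and $a'$. Thus each $(a,a')$ block of $S-Y_\phi^\dagger Y_\phi$ is a phase times the same block at $\phi=0$. Summing over blocks gives
$$
\|S-Y_\phi^\dagger Y_\phi\|_1\le2n^2\eta\le\tfrac12 .
$$
So every $Y_\phi$ is invertible, and $\|(Y_\phi^\dagger Y_\phi)^{-1}-S\|_1\le4n^2\eta$. The winding number of $\det Y_\phi$,
$$
\frac1{2\pi i}\int_0^{2\pi}\operatorname{Tr}\big(Y_\phi^{-1}\partial_\phi Y_\phi\big)\,d\phi ,
$$
is an integer.

The operator norms of $Y_\phi$ and $\partial_\phi Y_\phi$ are at most $C$. Replacing $Y_\phi^{-1}=(Y_\phi^\dagger Y_\phi)^{-1}Y_\phi^\dagger$ by $Y_\phi^\dagger$ therefore changes the integral by at most $C\eta$. By orthogonality of the blocks, the result is $\sum_\Gamma\omega(a,b)\|E_bYE_a\|_2^2$. Finally, the differences $G(a,b)-\|E_bYE_a\|_2^2$ are nonnegative and sum to at most $L$. ∎

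### 2. Discarding atypical histories

We use the Faber–Schauder functions on $[0,1]$. Level $0$ consists of $\Lambda(\lambda)=\lambda$, with interval $I_\Lambda=(0,1]$. Level $j\ge1$ consists of the tents
$$
\Lambda(\lambda)=\max\{0,\min(\lambda-u,\,v-\lambda)\},
$$
where $I_\Lambda=(u,v]$ runs over the dyadic intervals of length $2^{1-j}$. Within one level the intervals are disjoint, and $0\le\sum_\Lambda\Lambda(\lambda)\le\lambda$. We keep the levels $j\le\lceil2\log_2T\rceil$, which contain at most $2T^2$ functions.

If $g$ is 1-Lipschitz with $g(0)=0$, its piecewise linear dyadic interpolant gives
$$
\Big|g-\sum_\Lambda c^\Lambda\Lambda\Big|\le T^{-2},\qquad|c^\Lambda|\le1 . \tag{C5}
$$
The coefficient at level $0$ is $g(1)$, and that of a tent is $[2g(\frac{u+v}2)-g(u)-g(v)]/(v-u)$.

Set $h(\tau)=C_0\sqrt{\tau\ln T}$, with $C_0$ large enough that $C_0^2\ge6\sigma$ and $h(1)\ge2\max_i\max_\Gamma|\omega_i|$. Given coefficients $c_{i,u}^\Lambda\in[-1,1]$, define
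$$
Z^{i,\Lambda}_{s,t}=\sum_{u=s+1}^tc^\Lambda_{i,u}\big(\omega_i(x_{u-1},x_u)-\theta_{i,u}\big).
$$
Call a word $x_s\cdots x_t$ *regular* if all its transitions lie in $\Gamma$ and $|Z^{i,\Lambda}_{s',t'}|\le h(t'-s')$ for all $i$, all $\Lambda$, and all $s\le s'<t'\le t$. Subwords of regular words are regular. Put
$$
R_t=\sum_{x_1\cdots x_t\ \text{regular}}\mathcal J_{t,x_t}\circ\cdots\circ\mathcal J_{1,x_1}(\rho_0),\qquad w_t=\operatorname{Tr}R_t,
$$
$$
S_t(y)=\mathbf 1[R_t>y],\qquad k_t(y)=\operatorname{Tr}S_t(y).
$$
Each $R_t$ commutes with all $\Pi_z$.

We choose the coefficients recursively. The operator $R_{t-1}$ depends only on coefficients up to time $t-1$. Given $R_{t-1}$, define
$$
O_{i,t}=\sum_{(a,b)\in\Gamma}\big(\omega_i(a,b)-\theta_{i,t}\big)E_aU_t^\dagger E_bU_tE_a,\qquad
g_{i,t}(\lambda)=\int_0^\lambda\operatorname{sgn}\operatorname{Tr}[O_{i,t}S_{t-1}(y)]\,dy ,
$$
and let $c^\Lambda_{i,t}$ be the coefficients of $g_{i,t}$ in (C5). By construction,
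$$
\operatorname{Tr}[O_{i,t}\,g_{i,t}(R_{t-1})]=\int_0^1\big|\operatorname{Tr}[O_{i,t}S_{t-1}(y)]\big|\,dy. \tag{C6}
$$

The coefficients depend on the circuit but not on the sampled word, so (C1) applies to them. There are at most $2\beta T^4$ tests, and the target fails each with probability at most $2T^{-6}$. Since $\int k_t\,dy=w_t\ge w_T=Q_T(\text{regular})$, this proves (C2).

For a Hermitian $R$ commuting with all $E_a$, define a signed measure on words $x_s\cdots x_t$ by
$$
Q^R_{s,t}(x_s\cdots x_t)=\operatorname{Tr}\big[\mathcal J_{t,x_t}\circ\cdots\circ\mathcal J_{s+1,x_{s+1}}(E_{x_s}RE_{x_s})\big].
$$
It is linear in $R$, positive when $R\ge0$, and has absolute mass at most $\|R\|_1$. Its marginals on $x_s\cdots x_u$ and $x_u\cdots x_t$ are $Q^R_{s,u}$ and $Q^{\mathcal T_{s,u}(R)}_{u,t}$. Because regularity passes to subwords,
$$
R_t\le\mathcal T_{s,t}(R_s),\qquad Q^{R_s}_{s,t}(\text{not regular})\le w_s-w_t. \tag{C7}
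$$

### 3. Slow variation of the spectral subspaces

The entropy available to the register limits how far the evolution of $R_t$ can depart from a rotation.

**Lemma 9** (Entropy budget). *There is a nondecreasing sequence $\Psi_t$ with $\Psi_T-\Psi_1\le3\ln T+3$ such that, for $s<t$,*
$$
w_s-w_t\le\Psi_t-\Psi_s,\qquad\mathbb E_V\big\|V\sqrt{R_s}V^\dagger-\sqrt{R_t}\big\|_2^2\le2(\Psi_t-\Psi_s).
$$

**Proof.** Let $H(R)=-\operatorname{Tr}R\ln R$, and set
$$
\Psi_t=H(R_t)-w_t\big(1+\ln(dT)\big)+t/T .
$$
The bound on $\Psi_T-\Psi_1$ follows from $0\le H(R_t)\le\ln d+1$ and $d\le T$.

Write $\bar R=\mathcal T_{s,t}(R_s)$ and $\kappa=w_s-w_t$. Apply the scalar inequality $\lambda\ln(\lambda/\lambda')-\lambda+\lambda'\ge(\sqrt\lambda-\sqrt{\lambda'})^2$ to the eigenvalues of $VR_sV^\dagger$ and $\bar R$. Weight by the squared overlaps of the eigenvectors, sum, and average over $V$. This gives
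$$
\mathbb E_V\big\|V\sqrt{R_s}V^\dagger-\sqrt{\bar R}\big\|_2^2\le H(\bar R)-H(R_s).
$$
By (C7) we have $\sqrt{\bar R}\ge\sqrt{R_t}$, and hence $\|\sqrt{\bar R}-\sqrt{R_t}\|_2^2\le\kappa$. Operator monotonicity of the logarithm gives
$$
H(\bar R)\le H(R_t)+H(\bar R-R_t)\le H(R_t)+\kappa\ln\frac d\kappa\le H(R_t)+\kappa\ln(dT)+\frac1T .
$$
Thus the two nonnegative numbers $H(\bar R)-H(R_s)$ and $\kappa$ sum to at most $\Psi_t-\Psi_s$. Both claims follow. ∎

The next lemma transfers this control to spectral projectors and tents, with no loss in the dimension or the number of tents.

**Lemma 10** (Spectral stability). *Let $R,R'\ge0$ have trace at most one, and put $\Delta=\sqrt R-\sqrt{R'}$. Then*
$$
\int_0^1\big\|\mathbf 1[R>y]-\mathbf 1[R'>y]\big\|_2^2\,dy\le2\|\Delta\|_2,\qquad
\sum_\Lambda\|\Lambda(R)-\Lambda(R')\|_1\le6\|\Delta\|_2,
$$
*where the sum runs over any one level.*

**Proof.** Let $\lambda_i,\lambda_j'$ be the eigenvalues of $R,R'$, with eigenvectors $|i\rangle,|j'\rangle$. The integral equals $\sum_{ij}|\lambda_i-\lambda'_j|\,|\langle i|j'\rangle|^2$. By Cauchy–Schwarz it is at most $\|\Delta\|_2\|\sqrt R+\sqrt{R'}\|_2\le2\|\Delta\|_2$.

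For the second bound, fix $\Lambda$ and put $I=I_\Lambda$. We claim that
$$
\Lambda(\lambda)-\Lambda(\lambda')=\big(\sqrt\lambda\,\mathbf 1_I(\lambda)+\sqrt{\lambda'}\,\mathbf 1_I(\lambda')\big)\,\xi(\lambda,\lambda')\quad\text{with}\quad|\xi|\le3|\sqrt\lambda-\sqrt{\lambda'}| .
$$
If both arguments lie in $I$, this follows from the Lipschitz bound. If neither does, the left side vanishes. If only $\lambda$ does, the left side is at most $\min(\lambda,|\lambda-\lambda'|)$; use the first bound when $\lambda'>4\lambda$ and the second otherwise. The remaining case is symmetric.

Put $Y=\sum_{ij}\xi(\lambda_i,\lambda'_j)|i\rangle\langle i|j'\rangle\langle j'|$, $S=\mathbf 1_I(R)$ and $S'=\mathbf 1_I(R')$. Then $\Lambda(R)-\Lambda(R')=\sqrt R\,SY+YS'\sqrt{R'}$. Comparing matrix elements gives $\|SY\|_2\le3\|S\Delta\|_2$ and $\|YS'\|_2\le3\|\Delta S'\|_2$, so
$$
\|\Lambda(R)-\Lambda(R')\|_1\le3\|\sqrt R\,S\|_2\|S\Delta\|_2+3\|\Delta S'\|_2\|S'\sqrt{R'}\|_2 .
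$$
Within one level the projectors $S$ are mutually orthogonal, as are the projectors $S'$. Summing and applying Cauchy–Schwarz completes the proof. ∎

### 4. Currents of the spectral subspaces

A subspace with the wrong current would persist long enough to fail one of the tests. The following lemma makes this precise over all time scales.

**Lemma 11** (Matching of currents). *For every $i$,*
$$
\sum_{t=2}^T\int_0^1\big|\operatorname{Tr}[O_{i,t}S_{t-1}(y)]\big|\,dy\le C\sqrt T\ln^3T .
$$

**Proof.** Fix $i$ and one level. Let $\bar Z^\Lambda_{s,t}$ equal $Z^{i,\Lambda}_{s,t}$ when $x_s\cdots x_t$ is regular, and zero otherwise. Summing over the level, define
$$
\Phi(s,t)=\sum_\Lambda\int\bar Z^\Lambda_{s,t}\,dQ^{\Lambda(R_s)}_{s,t}.
$$
Since $\sum_\Lambda\Lambda(R_s)\le R_s$, we have $|\Phi(1,T)|\le h(T)$. A two-letter word is regular exactly when its transition is allowed. Hence
$$
\Phi(t-1,t)=\sum_\Lambda c^\Lambda_{i,t}\operatorname{Tr}[O_{i,t}\Lambda(R_{t-1})]. \tag{C8}
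$$

For $s<u<t$, the function $\bar Z^\Lambda_{s,t}-\bar Z^\Lambda_{s,u}-\bar Z^\Lambda_{u,t}$ vanishes on regular words. Elsewhere its absolute value is at most $2h(t-s)$. The marginal identities and (C7) therefore give
$$
|\Phi(s,t)-\Phi(s,u)-\Phi(u,t)|\le h(t-s)\Big[2(w_s-w_t)+\sum_\Lambda\big\|\mathcal T_{s,u}(\Lambda(R_s))-\Lambda(R_u)\big\|_1\Big].
$$
We have $\mathcal T_{s,u}(\Lambda(R_s))=\mathbb E_V\Lambda(VR_sV^\dagger)$. By convexity and Lemmas 9 and 10, the last sum is at most $6\sqrt{2(\Psi_u-\Psi_s)}$. Using also $w_s-w_t\le\sqrt{w_s-w_t}$, we obtain
$$
|\Phi(s,t)-\Phi(s,u)-\Phi(u,t)|\le C\sqrt{(t-s)\ln T}\,\sqrt{\Psi_t-\Psi_s}. \tag{C9}
$$

Bisect $[1,T]$ repeatedly at integer midpoints until all intervals have length one. This takes $O(\ln T)$ generations. The intervals split in one generation have disjoint interiors, so by Cauchy–Schwarz their errors (C9) sum to at most
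$$
C\sqrt{T\ln T}\sqrt{\Psi_T-\Psi_1}\le C\sqrt T\ln T .
$$
Consequently $|\sum_t\Phi(t-1,t)|\le C\sqrt T\ln^2T$.

Now sum (C8) over $t$ and over the $O(\ln T)$ levels. By (C5), replacing the truncated expansion by $g_{i,t}(R_{t-1})$ costs at most $Cd/T^2$ per step. Equation (C6) then gives the claim. ∎

**Proof of Theorem 7.** We have already proved (C2). Apply Lemma 8 with $U=U_t$, $S=S_{t-1}(y)$ and $S'=S_t(y)$, so that $k=k_{t-1}(y)$. We have $\operatorname{Tr}[O_{i,t}S]=\sum_\Gamma\omega_iG-\theta_{i,t}(k-F)$ and $F\le k$. Therefore
$$
\|k\theta_{i,t}\|_{\mathbb Z}\le|\operatorname{Tr}[O_{i,t}S]|+C\big(L+\sqrt{kF}\big),\qquad|k_t(y)-k_{t-1}(y)|\le L .
$$

For a single step, $V$ is $U_t$ followed by a unitary that commutes with $R_t$. The norm in Lemma 9 is then the same for every $V$, and Lemma 10 gives $\int L\,dy\le2\sqrt{2(\Psi_t-\Psi_{t-1})}$. By (C7), $\int F\,dy\le w_{t-1}-w_t$. Since $\int k\,dy\le1$, it follows that $\int\sqrt{kF}\,dy\le\sqrt{\Psi_t-\Psi_{t-1}}$.

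Finally, $\sum_t\sqrt{\Psi_t-\Psi_{t-1}}\le C\sqrt{T\ln T}$. This proves (C3) and, together with Lemma 11, (C4). ∎

## Appendix D: Proofs of Theorems 1 and 2 in the main text

**Proof of Theorem 1.** If all currents are rational, then $\delta_d=0$ for some $d$, and Theorem 5 gives exact generation.

Otherwise $\delta_d>0$ for every $d$. For $0\le k\le d$ we have $\sum_i\|k\theta_i\|_{\mathbb Z}\ge k\delta_d$, so (C2) and (C4) give
$$
1-\mathrm{TV}(P_T,Q_T)\le\frac{C\ln^3T}{\delta_d\sqrt T}. \tag{D1}
$$
For $d>T$ this holds trivially, since $\delta_d<1/T$.

Choose $\tau\le C\delta_d^{-2}\ln^6(1/\delta_d)$ so that the right side of (D1) at length $\tau$ is at most $1/(8n)$. Condition on any prefix that both processes can produce. The next $\tau$ generated symbols have a law $Q'$ that comes from an HQCS with another initial state. The conditional target law satisfies $P'\le nP_\tau$. Thus $\sum\min(P',Q')\le1/8$, and Cauchy–Schwarz gives $\sum\sqrt{P'Q'}\le1/2$. Iterating over windows yields
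$$
1-\mathrm{TV}(P_T,Q_T)\le\sum_x\sqrt{P_T(x)Q_T(x)}\le2\exp\Big[-\frac{cT\delta_d^2}{\ln^6(1/\delta_d)}\Big].\qquad∎
$$

**Proof of Theorem 2.** Let $d_*(\eta)=\min\{d:\delta_d\le\eta\}$. Equation (D1), Theorem 5 and Pinsker's inequality give, with constants depending on $\varepsilon$,
$$
\log_2d_*\Big(\frac{C\ln^3T}{\sqrt T}\Big)\le N_\varepsilon(T)\le\log_2d_*\Big(\frac c{\sqrt T}\Big)+C. \tag{D2}
$$

The case $r=0$ is covered by Theorem 1. Otherwise, order the currents so that $1,\theta_1,\dots,\theta_r$ is a basis of the rational span. Suppose that a nondecreasing function $\psi\ge1$ satisfies
$$
\max_{i\le r}\|k\theta_i\|_{\mathbb Z}\ge k^{-1/r}/\psi(k)\quad\text{for all }k\ge1. \tag{D3}
$$
Then $\delta_d\ge d^{-1-1/r}/\psi(d)$.

Dirichlet's theorem supplies $k\le d$ with $\max_{i\le r}\|k\theta_i\|_{\mathbb Z}\le d^{-1/r}$, and (D3) forces $k\ge d/\psi(d)^r$. Let $D$ be a common denominator for expressing the remaining currents in the basis. Using the denominator $Dk$ gives $\delta_{Dd}\le Cd^{-1-1/r}\psi(d)^r$.

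The affine map from transition matrices to currents has rank $\beta$, as shown in the proof of Theorem 5. For almost every matrix we therefore have $r=\beta$, and the Borel–Cantelli lemma gives (D3) with $\psi(k)=C\ln^2(k+1)$.

Schmidt's theorem [18] states that if $\theta_1,\dots,\theta_r$ are real algebraic numbers and $1,\theta_1,\dots,\theta_r$ are rationally independent, then (D3) holds with $\psi(k)=C_\gamma k^\gamma$ for every $\gamma>0$.

Hence $d_*(\eta)$ equals $\eta^{-r/(r+1)}$ up to polylogarithmic factors in the first case, and up to $\eta^{o(1)}$ in the second. Substitution into (D2) proves both statements. ∎

The same two ingredients classify a family of matrices.

**Corollary 12** (Generalized unistochastic matrices). *A doubly stochastic matrix $p$ has the form $p(a,b)=\|E_bUE_a\|_2^2/s$, for some $s$ and some unitary $U$ with $s\times s$ blocks, if and only if all its currents are rational. In particular, every positive doubly stochastic matrix has this form.*

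**Proof.** Necessity is Lemma 8 with $S=S'=I$, where $L=F=0$. Sufficiency is Lemma 6 with $\pi=p/n$ and a suitable $K=ns$. Neither lemma uses irreducibility or aperiodicity. If $p$ is positive, every closed function satisfies $\omega(a,b)=\omega(a,b_0)+\omega(a_0,b)-\omega(a_0,b_0)$, so $\beta=0$. ∎

**Rings and tori.** Let $\mathcal X=\mathbb Z_n^m$, and allow all moves that change each coordinate by at most one. Subtracting a trivial function from a closed $\omega$, we may assume $\omega(a,a)=0$. The rectangles $\{a,b\}\times\{b,c\}$ then give $\omega(a,b)+\omega(b,c)=\omega(a,c)$ whenever all three moves are allowed.

The lift of $\omega$ to $\mathbb Z^m$ is therefore a gradient. By periodicity, its potential is linear plus periodic. So $\omega$ is a trivial function plus a combination of the $m$ coordinate displacements, and these are independent modulo trivial functions.

The alternating sum of a displacement around a rectangle is a multiple of $n$ of absolute value at most four. It vanishes for $n\ge5$, which gives $\beta=m$. On the ring with $n=4$ it is nonzero on $\{0,2\}\times\{1,3\}$, and for $n=3$ all moves are allowed. In both cases $\beta=0$.

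## Appendix E: Proof of Theorem 3 in the main text

**Lower bound.** For $n\ge3$ the transition graph of (1) has no rectangles. The function $\omega(a,a)=0$, $\omega(a,a+1)=1$ is therefore closed, and its mean at step $t$ is $q_t$. Hoeffding's inequality gives (C1). We may assume $d\le T$, so Theorem 7 applies.

For $q$ uniform on $(1/4,3/4)$ and any integer $k\ge1$, we have $\mathbb E\|kq\|_{\mathbb Z}\ge1/6$. This is immediate for $k=1$. For $k\ge2$, at least two thirds of the range of $kq$ consists of full periods. By Hoeffding's inequality, the bound
$$
\sum_{t=s+1}^{s+\tau}\|kq_t\|_{\mathbb Z}\ge\tau/12 \tag{E1}
$$
fails with probability at most $e^{-\tau/18}$. Take $\tau=\lceil72\ln T\rceil$. By a union bound and Borel–Cantelli, almost every schedule satisfies (E1) for all $1\le k,s\le T$ once $T$ is large.

Split time into $\lfloor(T-1)/\tau\rfloor$ windows $(s,s+\tau]$. In each window, (E1) with $k=k_s(y)\le d$ and the triangle inequality give
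$$
\frac{\tau\,k_s(y)}{12d}\le\sum_{t=s+1}^{s+\tau}\Big(\|k_{t-1}(y)q_t\|_{\mathbb Z}+\tau\,|k_t(y)-k_{t-1}(y)|\Big).
$$
This also holds when $k_s(y)=0$. Integrate over $y$, sum over windows, and apply (C2)–(C4). For large $T$ the result is $(1-\varepsilon)T/d\le C\sqrt T\ln^3T$. Thus $d\ge c(1-\varepsilon)\sqrt T/\ln^3T$.

**Upper bound.** Consider any doubly stochastic matrices $p_t$ whose nonzero entries are bounded below by a constant. By integrality of transportation polytopes, each $kp_t$ can be rounded entrywise, up or down, to an integer matrix $G_t$ with the same row and column sums.

On $n$ classes of $k$ basis states, apply the Fourier transform within each class, then a permutation with transition counts $G_t$, and measure everything. The generated chain has transition matrices $G_t/k$. Hence $D_{\rm KL}(Q_T\|P_T)\le CT/k^2$, and $k=O(\sqrt T/\varepsilon)$ suffices. ∎

**One-to-one readouts.** Suppose that $n=2^{N_B}$ and $k=2^{N_A}$, and that only the class is measured. Replace the Fourier transforms by a Haar-random unitary on the memory, drawn independently at each step. Given the earlier blocks and outputs, the probability of the next symbol has mean $G_t(a,b)/k$ and variance at most $1/k$. It vanishes on forbidden transitions. The chain rule and $D_{\rm KL}\le\chi^2$ give $\mathbb E\,D_{\rm KL}(Q_T\|P_T)\le CT/k$. Some choice of blocks therefore achieves error $\varepsilon$ with $\log_2T+O(1)$ qubits.

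## Appendix F: Proof of Theorem 4 in the main text

We express the process as a function of a first-order chain that has positive transitions and rational marginals, and then apply Lemma 6.

Let the order be $\ell+1$, with $\ell\ge1$ without loss of generality. Write a state as $(u,b)$, where $b$ is the current symbol and $u\in\mathcal X^\ell$ lists the preceding symbols, oldest first. Put $s_bu=(u_2,\dots,u_\ell,b)$ and
$$
G_{bc}(u,v)=p(c\,|\,u,b)\,\mathbf 1[v=s_bu].
$$
Let the row vector $\nu_b$ hold the stationary probabilities of the states $(u,b)$. Then
$$
P_T(x)=\nu_{x_1}G_{x_1x_2}\cdots G_{x_{T-1}x_T}\mathbf 1 .
$$

For invertible matrices $M_b$ with $M_b\mathbf 1=\mathbf 1$, the substitution
$$
G'_{bc}=M_b^{-1}G_{bc}M_c,\qquad\nu'_b=\nu_bM_b
$$
preserves this formula. It also preserves $\sum_cG'_{bc}\mathbf 1=\mathbf 1$ and $\sum_b\nu'_bG'_{bc}=\nu'_c$. If all new entries are positive, they define a stationary first-order chain whose coordinate $b$ has the target law.

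To achieve positivity, let $j(u,v)$ be the last position at which $u$ and $v$ differ, with $j(u,u)=0$. This is an ultrametric. For small $\eta>0$, take all $M_b$ equal to the stochastic matrix $M(u,v)\propto\eta^{j(u,v)}$. The Neumann series and the triangle inequality for $j$ give
$$
M^{-1}(u,u)=1+O(\eta),\qquad M^{-1}(u,w)=O(\eta^{j(u,w)}).
$$
For $w\ne u$ we have $j(s_bu,s_bw)=j(u,w)-1$, and so $j(u,w)+j(s_bw,v)\ge1+j(s_bu,v)$. Therefore
$$
G'_{bc}(u,v)=\sum_wM^{-1}(u,w)\,p(c\,|\,w,b)\,M(s_bw,v)=\eta^{j(s_bu,v)}\big[p(c\,|\,u,b)+O(\eta)\big].
$$
Fix $\eta$ small enough that all these entries are positive.

To achieve rationality, replace $M$ by $M_b=M+\mathbf 1y_b$, where $y_b$ is a small row vector with zero sum. Positivity and invertibility persist, and $\nu'_b=\nu_bM+y_b/n$. The entries of $\nu_bM$ sum to the rational number $1/n$. We can therefore choose an arbitrarily small $y_b$ that makes every entry of $\nu'_b$ rational.

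All transitions of the new chain are allowed, so each of its integer closed functions is an integer combination of row and column indicators. Their means are rational, and Lemma 6 applies for a suitable $K$. Reading out only the coordinate $b$ generates the target exactly. ∎
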